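# Copying Under Rounding: How the Summation Tree Encodes Position

Claude

*Autonomous unpublished manuscript*

## Abstract

A shallow, low-precision transformer without positional encoding (NoPE) cannot copy a long run of one token if its attention sums are accumulated from left to right. Guo et al. (2026) proved this and asked whether the obstruction extends to other accumulation rules. We show that the accumulation rule can itself be a complete positional encoding. Under recursive halving, the textbook form of pairwise summation, a NoPE transformer of constant depth, polylogarithmic width and $O(\log\log N)$-bit activations computes every position in binary from round-off. It therefore copies every string of length at most $N$. With the same width and activations, *exact* summation requires depth $\Theta(\log N/\log\log N)$. So does pairwise summation with zero padding to a power of two, at every accumulator precision. We also prove bounds that hold at any width. With $p$-bit accumulators, every fixed summation tree that respects token order forces NoPE depth $\Omega(\log N/p)$. Under padded pairwise summation with $\Theta(\log\log N)$ bits, attention biases that are constant beyond distance $\rho$ give optimal depth $\Theta(1+\log(N/\rho)/\log\log N)$.

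## 1 Introduction

Language models copy whenever they quote a document or carry an intermediate result forward. Random text can be copied by matching short contexts (Jelassi et al., 2024). Repeated text cannot, and frontier models make many errors on it (Wen et al., 2026; Guo et al., 2026). The simplest hard case is the context

$$\langle\mathrm{BoS}\rangle,\ \sigma^L,\ \langle\mathrm{EoI}\rangle,\ \langle\mathrm{Copy}\rangle,\ \sigma^k .$$

The model must emit $\sigma$ when $k=L-1$ and stop when $k=L$, although a short floating-point number cannot distinguish these two counts.

Guo et al. (2026) solve the task with two layers and $O(\log\log N)$ bits by rotating attention values according to position. They also show that a $p$-bit NoPE model needs depth $\Omega(N/2^p)$. That bound uses a weakness of left-to-right summation: the running total stops changing after $2^p$ equal summands. They leave other accumulation rules open. This raises the question: *which accumulation rules let a shallow, low-precision transformer copy?*

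One might expect accuracy to decide the answer. It does not. Consider two forms of pairwise summation. *Recursive halving* splits the summands in the middle and recurses. *Padded pairwise summation* first appends zeros up to a power of two. The two rules satisfy the same standard error bound (Higham, 1993), and they coincide when the number of summands is a power of two. Yet the first permits copying at constant depth, while the second does not, and neither does exact summation.

The difference is that the halving tree moves. As the context grows, its cuts slide past earlier tokens. A head can locate a cut by placing $X$, $-X$ and $1$ on three tokens. For large $X$, the computed sum is $1$ if the first two meet first, and $0$ otherwise. Each level of the tree then acts as a rotating phase, and the phases together determine the context length.

| Accumulation rule | Optimal NoPE depth | Reference |
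|---|---|---|
| Left to right | at least $N/\mathrm{polylog}\,N$ | Guo et al. (2026) |
| Any fixed ordered tree | $\Omega(\log N/\log\log N)$ | Theorem 3.3 |
| Padded pairwise | $\Theta(\log N/\log\log N)$ | Theorems 3.4, 3.6 |
| Exact | $\Theta(\log N/\log\log N)$ | Theorems 3.4, 3.6 |
| Recursive halving | $O(1)$ | Theorem 3.5 |

*Table 1: Depth needed to copy all strings of length at most $N$ with polylogarithmic width and $\Theta(\log\log N)$ bits. The two pairwise rows are unchanged if the accumulator has polylogarithmically many bits.*

### 1.1 Our Contributions

We use the horizon-uniform framework of Guo et al. (2026) and change only how attention sums are evaluated.

**Exact positions from round-off.** Under any rule that splits sums approximately in half, a constant-depth NoPE transformer writes each position in binary into its residual stream (Theorem 3.5). Only the beginning-of-source token needs to be distinguishable. Widening the accumulator to any polylogarithmic size does not remove the effect.

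**An obstruction for every fixed ordered tree.** Suppose that the tree respects token order and does not depend on the context length. Then for all but $2^{O(pD)}$ lengths $L\in(N/2,N]$, no depth-$D$ NoPE model with $p$-bit accumulators copies $\sigma^L$ (Theorem 3.3). This holds at any width, even with weights chosen for that one length.

**Tight bounds for padded pairwise summation.** We determine the optimal depth for the eventually-constant bias class of Guo et al. as a function of the distance at which the biases become constant. For NoPE at polylogarithmic width, we determine it at every accumulator precision (Theorems 3.4 and 3.6).

## 2 Related Work

Positive results on copying under repetition use explicit positional mechanisms, such as value rotations (Guo et al., 2026) or RoPE (Wen et al., 2026). Brösamle and Eckstein (2026) extract binary positions from RoPE with $O(\log\log N)$ mantissa bits. A causal NoPE model can compute $1/t$ at position $t$ (Kazemnejad et al., 2023), but separating these values takes $\Omega(\log N)$ bits. Our construction uses neither rotations nor logarithmic precision.

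Evaluation order is known to affect expressivity. Park et al. (2026) use non-associativity to recover the order of *distinct* tokens in unmasked attention. Nowak et al. (2026) show that fixed-precision NoPE models with left-to-right sums recognize only star-free languages. Li et al. (2027) prove that standard rotary schedules add no regular languages to this class. They show that their theorem fails for blocked sums and leave pairwise summation open. The last two works use monotonicity of rounded addition, as we do. They study one model at all lengths, whereas we study how resources grow with the horizon. For reduction orders in actual kernels, see He (2025) and Yang et al. (2026).

Several tools come from elsewhere. Xie et al. (2025) use cancelling large summands to reveal the summation trees of numerical libraries. Our way of combining phases follows the classical step of Kitaev's (1995) phase estimation. The tree pieces of Appendix A.2 are a form of the clusters used in tree data structures (Alstrup et al., 2005). Appendix A.4 adapts the cropping method of Behle et al. (2009) and Yang et al. (2025). Its exact-sum case is a quantitative form of their argument, and the new part handles rounded sums.

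## 3 Theoretical Framework

Appendix A contains the full proofs. Logarithms are base two.

### 3.1 Horizon-Uniform Copying and Summation Schedules

Fix a finite vocabulary $\mathcal V$ with at least two letters and a horizon $N$. Put $n=2N+3$ and number the positions $0,\dots,n-1$.

**Definition 3.1 (Copying; Guo et al., 2026).** A model *copies* $s\in\mathcal V^L$ if greedy decoding from $\langle\mathrm{BoS}\rangle,s,\langle\mathrm{EoI}\rangle,\langle\mathrm{Copy}\rangle$ produces $s,\langle\mathrm{EoS}\rangle$. It *solves* $\mathrm{Copy}_{\le N}$ if it copies every string of length at most $N$.

Thus the delimiters occupy positions $0$, $L+1$ and $L+2$, and the query at $2L+2$ must stop.

**Finite precision.** Activations are binary floats with $p_e$ exponent bits and $m$ fraction bits, so $p=1+p_e+m$. The map $\mathsf{fl}$ rounds to nearest, with ties to even and gradual underflow. We identify the two zeros. At position $t$, a head computes

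$$e_{t,j}=\mathsf{fl}\big(\mathbf q_t^\top\mathbf k_j-b(t-j)\big),\qquad w_{t,j}=\mathsf{fl}\big(\exp(e_{t,j}-\max_{i\le t}e_{t,i})\big),$$

and outputs, in each value coordinate,

$$\mathsf{fl}\left(\frac{\sum_{j\le t}\mathsf{fl}(w_{t,j}v_j)}{\sum_{j\le t}w_{t,j}}\right).\tag{1}$$

The two sums use an accumulator with $m'\ge m$ fraction bits and $p'=1+p_e+m'$ bits in total. As in Guo et al., the lower bounds assume that no overflow occurs.

The bias $b$ has *reach* $\rho$ if it is constant on distances at least $\rho$. The value $+\infty$ masks a key. NoPE means $b\equiv0$. There is no other positional input.

The *width* bounds the residual dimension, the MLP hidden dimension and the total head dimension in each layer. Our constructions use linear projections, residual connections and ReLU MLPs. Our lower bounds allow arbitrary position-independent maps for embeddings, projections, updates and readout.

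**Definition 3.2 (Schedules).** A *schedule* assigns to each $t$ a binary tree with leaves $0,\dots,t$. Both sums in (1) are evaluated on this tree, with rounding at every node.

- A schedule is *fixed* if one tree serves all $t$, with zeros at the leaves after $t$. That tree is *ordered* if the leaves below each node form an interval.
- *Padded pairwise summation* is the fixed schedule of the complete ordered tree of height $\lceil\log n\rceil$.
- For $B\ge1$, a schedule is *$B$-halving* if every node with $S>4B$ leaves splits into two intervals whose sizes are within $B$ of $S/2$. Nodes with at most $4B$ leaves may be summed in any order.

Under *exact summation*, only the quotient of the two sums is rounded.

Left-to-right summation is a fixed ordered schedule, as is any nested summation over consecutive blocks of fixed sizes. Recursive halving is $1$-halving. Larger $B$ permits aligned cuts and vectorized base cases.

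### 3.2 Lower Bounds for Fixed Trees

**Theorem 3.3 (Every fixed ordered tree).** *Fix an ordered tree, a $p'$-bit accumulator format and a depth $D$. For all but at most $2^{(4p'+2)D+6}$ lengths $L\in(N/2,N]$, no depth-$D$ NoPE transformer of any width copies $\sigma^L$. In particular, solving $\mathrm{Copy}_{\le N}$ requires*

$$D\ge\frac{\log N-7}{4p'+2}.$$

**Proof idea.** Consider a part of the tree whose leaves carry equal states. As the query moves through it, each partial sum changes monotonically, and hence at few positions. These positions depend on only three floats. Taking the union over all triples gives one small set that serves every head, coordinate and choice of weights. We remove that set and repeat at the next layer.

**Theorem 3.4 (Padded pairwise summation).** *Suppose that a transformer of depth $D\ge1$ solves $\mathrm{Copy}_{\le N}$ under padded pairwise summation.*

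1. *If its biases have reach $\rho\ge1$, then $N<8\rho\,2^{(3m'+14)D}$, whatever its width.*
2. *If it is a NoPE model of width $d$, then $N<8\,(128\,d\,2^p\lceil\log n\rceil)^{33D}$, whatever $m'$ is. This bound also holds under exact summation.*

**Proof idea.** Just after the midpoint of a dyadic block, the sum of its left half hides the effect of further repetitions. This keeps the states periodic on a smaller block and gives part 1. For part 2 with a wide accumulator, we find a block in which each state depends only on its own letter. Exchanging two sibling letters there changes no later sum.

Part 1 covers the recursive ALiBi and bounded-window Hard-ALiBi models of Guo et al., whose reach is at most $2^p$.

### 3.3 Upper Bounds via Round-Off

Let $\lambda\ge\log n$ be a power of two. A *$\lambda$-small* transformer has width $\lambda^{O(1)}$ and $m=p_e=C\log\lambda$, where $C$ is a sufficiently large absolute integer. Throughout, $N$ is sufficiently large. Taking $\lambda=\mathrm{polylog}\,N$ gives the regime of Table 1.

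**Theorem 3.5 (Halving is a positional encoding).** *For every $B$-halving schedule with $B\le\lambda$, and every accumulator with $m\le m'\le\lambda$, there are $\lambda$-small NoPE transformers of absolute constant depth that*

1. *write $t$ in binary at every position $t<n$, on every context containing $\langle\mathrm{BoS}\rangle$ exactly at position $0$;*
2. *solve $\mathrm{Copy}_{\le N}$.*

*Only seven and nine of their layers, respectively, use attention. If $m'\ge\log n$, the same weights work for all these schedules.*

**Proof sketch.** Approximate counting marks a token at a known position $\mu$ comparable to $t$, and further tokens at all scales after $\mu$. The cuts in the first $i$ levels lie near multiples of $(t+1)/2^i$. Locating one of them among the markers gives $2^i\mu/(t+1)$ modulo $1$, to constant accuracy. One layer makes these measurements for all $i$, which determines $t$ to within $\lambda^3$. The remaining error is a telescoping sum whose partial sums are small integers, so attention computes it exactly.

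**Theorem 3.6 (Matching upper bounds).**

1. *Under exact summation, or any fixed schedule of height at most $\lambda^2$ with any $m'\ge m$, a $\lambda$-small NoPE transformer of depth $O(1+\log N/\log\lambda)$ solves $\mathrm{Copy}_{\le N}$.*
2. *Under padded pairwise summation with $m'=m$, for every $1\le\rho\le N$, a $\lambda$-small transformer with biases of reach $\rho$ does so at depth $O(1+\log(N/\rho)/\log\lambda)$.*

Since $m=\Theta(\log\lambda)$, part 2 matches Theorem 3.4(1).

**Scope.** These are asymptotic expressivity results. We have not optimized the polylogarithmic width, and we do not claim that trained models use round-off in this way. Theorem 3.5 assumes that every query, including those in the prompt, sums over its own prefix. Kernels that rescale partial sums online are not instances of (1). The order hypothesis in Theorem 3.3 cannot be dropped (Remark A.9).

## 4 Conclusion

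The depth needed to copy under repetition depends on how attention is summed. The obstruction of Guo et al. extends to NoPE models on every fixed ordered tree, where $\log N/p$ is the optimal general depth bound for $p$ at least a constant multiple of $\log\log N$. It disappears under recursive halving, whose round-off reveals exact positions. A theorem that rules out shallow copying therefore cannot rest on the standard error bound for summation alone.

It remains open whether directly computed ALiBi can copy at constant depth under padded pairwise summation, and whether training ever finds the positional information in a moving tree.

## References

- S. Alstrup, J. Holm, K. de Lichtenberg, M. Thorup. Maintaining information in fully dynamic trees with top trees. *ACM Trans. Algorithms*, 2005.
- C. Behle, A. Krebs, S. Reifferscheid. Regular languages definable by majority quantifiers with two variables. *DLT*, 2009.
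- M. Brösamle, S. Eckstein. The expressive power of low precision softmax transformers with (summarized) chain-of-thought. arXiv:2605.18079, 2026.
- A. Guo, T. Huang, C. Yang, Z. Li. Copying under repetition: From prefix matching to position hashing. arXiv:2610.26722, 2026.
- H. He. Defeating nondeterminism in LLM inference. Thinking Machines Lab, 2025.
- W. Hesse, E. Allender, D. A. M. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. *JCSS*, 2002.
- N. J. Higham. The accuracy of floating point summation. *SIAM J. Sci. Comput.*, 1993.
- S. Jelassi, D. Brandfonbrener, S. Kakade, E. Malach. Repeat after me: Transformers are better than state space models at copying. *ICML*, 2024.
- A. Kazemnejad, I. Padhi, K. N. Ramamurthy, P. Das, S. Reddy. The impact of positional encoding on length generalization in transformers. *NeurIPS*, 2023.
- A. Kitaev. Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026, 1995.
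- X. Li, Z. Sha, S. Huang, X. Yang, Z. Zhou. Rotary transformers recognize no new regular languages. arXiv:2612.47198, 2027.
- F. Nowak, R. Cotterell, R. Boumasmoud. A compositional theory of causally masked transformers. arXiv:2607.26988, 2026.
- S. Park, Y. Park, G. Hwang. On the expressive power of floating-point transformers. arXiv:2601.16450, 2026.
- H. Wen, Y. Zhang, Y. Chen, K. Lyu. Frontier language models struggle to copy: Text can be better viewed in 2D. arXiv:2607.16072, 2026.
- P. Xie, Y. Gao, Y. Wang, J. Xue. Revealing floating-point accumulation orders in software/hardware implementations. *USENIX ATC*, 2025.
- A. Yang, M. Cadilhac, D. Chiang. Knee-deep in C-RASP: A transformer depth hierarchy. arXiv:2506.16055, 2025.
- Z. Yang, N. J. Riasanovsky, W. Deng, V. Sarkar. Taming bitwise behavior in GPU kernels with Tensor Core. arXiv:2609.11356, 2026.

## A Proofs for Section 3

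**Proof dependencies.** Lemmas A.1 and A.2 give Theorem 3.3. Lemmas A.3 and A.4 give Theorem 3.4. Both constructions use Lemmas A.5 and A.6. Theorem 3.5 also uses Lemma A.7, and Theorem 3.6 uses Lemma A.8.

### A.1 Finite-Precision Primitives

Write $\oplus$ for accumulator addition. Put $\varepsilon=2^{-m}$, $\varepsilon'=2^{-m'}$ and $R=2^{m'+3}$. We use three standard facts.

- **(F1)** The operation $\oplus$ is commutative and nondecreasing in each argument. Also $x\oplus0=x$ and $x\oplus x=2x$.
- **(F2)** The error of $x\oplus y$ is at most $\min\{\varepsilon'|x+y|,\ \varepsilon'|x\oplus y|,\ |y|\}$. Hence a tree of height $h\le1/\varepsilon'$ computes $\sum z_j$ with error at most $2h\varepsilon'\sum|z_j|$.
- **(F3)** If $|y|\le|x|/R$, then $x\oplus y=x$. We say that $x$ *absorbs* $y$.

Actual runs do not overflow, so we may choose how hypothetical sums overflow. In Section A.2 they clamp at the extreme floats, which preserves monotonicity. In Sections A.3 and A.4 the exponent has no upper limit. Statements about states on a set of positions concern those positions present in the context.

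### A.2 Fixed Ordered Trees

Let $v$ be a descendant of $u$, possibly $u$ itself. The *piece* $(u,v)$ is the set of leaves below $u$ but not below $v$. It consists of a *left side* before the leaves of $v$ and a *right side* after them. Each side is an interval, possibly empty.

**Lemma A.1 (Splitting).** *After removing $r$ leaves from a piece $\Pi$, the rest can be partitioned into at most $2r+1$ pieces. Each new side lies within a side of $\Pi$.*

*Proof.* Let $\Pi=(u,v)$, and call $v$ and the removed leaves terminals. The paths from $u$ to the terminals form a tree with $r$ branching nodes. It decomposes into $2r+1$ paths. Each starts at $u$ or at a child of a branching node, and ends at the first branching node or terminal it meets. The endpoints of each path define a piece. Every remaining leaf hangs off exactly one path, so these pieces partition the remaining leaves. A new side is an interval contained in $\Pi$, so it cannot cross the leaves of $v$. ∎

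Put $Q=2^{p'}$.

**Lemma A.2 (Exceptional leaves).** *Every piece $\Pi$ has a set $X(\Pi)$ of at most $Q^4$ leaves, determined by the tree and the accumulator format, with the following property. Suppose that the states entering a NoPE layer are constant on each side of $\Pi$. If $t-1$ and $t$ lie in the same side and $t\notin X(\Pi)$, then their outgoing states agree.*

*Proof.* Let $\Pi=(u,v)$. For $t$ in the left side, let $f_a(t)$ be the value at $u$ when its leaves up to $t$ hold $a$ and the rest hold $0$. For $t$ in the right side, let $f_{a,y,b}(t)$ be the value at $u$ when the left side holds $a$, node $v$ has value $y$, and the right side holds $b$ up to $t$ and $0$ afterward.

By (F1), each of these functions is monotone in $t$, so it changes at most $Q-1$ times. Let $X(\Pi)$ contain every $t$ at which one of them differs from its value at $t-1$. Then $|X(\Pi)|\le(Q+Q^3)(Q-1)\le Q^4$.

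Positions $t-1$ and $t$ have equal queries and keys in every head. They therefore have the same maximum logit and the same summand at each $j<t$. For either sum in (1), their values at $u$ are $f(t-1)$ and $f(t)$ for one function $f$ of the above form, so these values agree. The summands outside $u$ also agree. Hence all head outputs agree, and so do the outgoing states. ∎

*Proof of Theorem 3.3.* Start with a piece $\Pi$, remove $X(\Pi)$, and split the rest by Lemma A.1. Repeat on all resulting pieces, for $D$ rounds in total. This produces at most $M=(2Q^4+1)^D$ pieces and removes at most $M$ leaves.

If $\Pi$ contains only copies of $\sigma$, then Lemma A.2 and induction show that the final states are constant on each final side. The prediction at $t\in\Pi$ can then differ from that at $t-1$ only if $t$ was removed or begins a final side. There are at most $3M$ such positions, and they depend on neither the weights nor the input.

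Let $\mathcal S$ be the set of $L\in(N/2,N]$ such that some depth-$D$ model copies $\sigma^L$. Assume that it is nonempty, and let $L_*$ be a median. From the piece $(\text{root},\text{leaf }0)$, remove the leaves

$$L_*+1,\qquad L_*+2,\qquad N+2,\qquad 2L_*+2.$$

Split the rest into at most nine pieces. Call $L\in\mathcal S\setminus\{L_*\}$ *linked* if the piece containing $2L+2$ also contains $L+1$ or $L+2$.

We claim that linked lengths cannot occur on both sides of $L_*$. Otherwise there are leaves $a<a'<b<b'$, with a removed leaf between each consecutive pair, such that $a,b$ lie in a piece $(u,v)$ and $a',b'$ lie in a piece $(u',v')$. A piece has only two sides, so these pieces are distinct. Moreover, $a,a'$ lie in left sides and $b,b'$ in right sides.

Both $u$ and $u'$ lie above $a'$, so they are nested. If $u'$ is below or equal to $u$, then $b'$ is below $u$ and after $b$. Hence $b'\in(u,v)$, contradicting disjointness. If $u$ is below $u'$, then likewise $a\in(u',v')$. This proves the claim.

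Thus at least $|\mathcal S|/2-1$ lengths are not linked. For each, the piece containing $2L+2$ holds only copies of $\sigma$, and the prediction changes at $2L+2$. Therefore $|\mathcal S|/2-1\le27M$, which gives $|\mathcal S|\le56M\le2^{(4p'+2)D+6}$. ∎

### A.3 Padded Pairwise Summation with Biases

A *block* is the set of leaves below a node of the complete tree. Let $P$ be the least power of two with $P\ge\max\{\rho,2\}$, so $P\le2\rho$. Put $s=3m'+14$.

**Lemma A.3 (Periodic saturation).** *Let the states entering a layer be $P$-periodic on a block $J$ with $|J|\ge2^sP$. Let $J'$ be the second block of size $|J|/2^s$ in the right half of $J$. Then the outgoing states are $P$-periodic on $J'$.*

*Proof.* Fix a head, and let $t$ range over one residue class modulo $P$ in $J'$. The query vector is fixed. The keys at distances below $P$ lie in the right half of $J$, and their logits at each distance are fixed. All other keys receive the same bias, and every residue already occurs in the left half of $J$. Thus the maximum logit does not depend on $t$, and neither do the summands outside $J$.

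Fix one sum in (1), and call blocks of size $P$ *cells*. Let $y'$ be the value of the cell containing $t$, and $y$ that of the preceding cell. Both cells lie in the right half. Every earlier cell of $J$ has a common value $u$. None of $u,y,y'$ depends on $t$. By (F1), the left half has value $A=u|J|/(2P)$. It suffices to show that $J$ has value $A\oplus(y\oplus y')$.

The right half is evaluated in three stages:

1. Some blocks of $u$-cells are added to $y$ in turn, giving $y_1$.
2. The tree forms $z=y_1\oplus y'$.
3. Further blocks of $u$-cells are added to $z$, giving $z_1$.

The added blocks have total magnitude at most $\zeta:=4|A|/2^s$, and $|A|=8R^3\zeta$. By (F2) and (F3), stages 1 and 3 each change their input by at most $2\zeta$. They leave it unchanged if its magnitude is at least $R\zeta$.

Suppose first that $|y|\ge R\zeta$ or $|y'|\ge2R^2\zeta$. Then either $y_1=y$, or $y'$ absorbs both $y$ and $y_1$. In both cases $z=y\oplus y'$. If $|z|\ge R\zeta$, then $z_1=z$. Otherwise $A$ absorbs both $z$ and $z_1$.

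In the remaining case, both $z_1$ and $y\oplus y'$ have magnitude at most $8R^2\zeta$, so $A$ absorbs both. Thus $A\oplus z_1=A\oplus(y\oplus y')$ in every case. ∎

*Proof of Theorem 3.4(1).* Suppose that $N\ge8\rho2^{sD}$. Let $J_0=[2^k,2^{k+1})$, with $k$ maximal subject to $2^{k+1}\le n$. Then $|J_0|>N/2$. Define $J_{\ell+1}=J_\ell'$ as in Lemma A.3, so $|J_D|\ge2P$.

The position $t=\min J_D+P$ is even; write $t=2L+2$. Since $t\in J_1$, we have $t\le\frac74 2^k$, and hence $L+2<2^k$. When $\sigma^L$ is copied correctly, $J_0$ therefore contains only output copies of $\sigma$. By Lemma A.3 and induction, the final states at $t-P$ and $t$ agree. But the first position must emit $\sigma$ and the second must stop. ∎

### A.4 Padded Pairwise Summation with Wide Accumulators

Put $h=\lceil\log n\rceil$, and let $W$ be the least power of two with $W\ge64\,dh2^p$. Exact summation is the case $\varepsilon'=0$ below.

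Fix two letters $\mathtt a,\mathtt b$. A block $J\subseteq[1,N]$, together with a choice of the letters before it, is *$\ell$-flat* if, over all fillings of $J$ by $\mathtt a,\mathtt b$, each state of layers $0,\dots,\ell$ in $J$ depends only on the letter at its own position.

**Lemma A.4 (Cropping with round-off).** *Suppose that $\varepsilon'\le W^{-10}$. In a NoPE model, every $\ell$-flat block $J$ of size $S\ge4W^9$ contains an $(\ell+1)$-flat block of size $S'=S/(4W^9)$.*

*Proof.* Choose $\alpha,\beta$ independently and uniformly from $\{1,\dots,W^9\}$. Fill the start of $J$ with $\mathtt a^{\alpha S'}\mathtt b^{\beta S'}$, and let $J'$ be the next block of size $S'$. A query in $J'$ sees $i$ copies of $\mathtt a$ and $j$ copies of $\mathtt b$ in $J$, where $i-\alpha S'$ and $j-\beta S'$ lie in $[0,S']$.

Call a quantity depending on the context a *test of accuracy $\omega$* if it is always within $\omega S\max(|f_1|,|f_2|)$ of a fixed affine function $f=f_0+f_1i+f_2j$. If $f_1=f_2=0$, the test is constant. Otherwise its sign is constant over all queries and fillings of $J'$ unless

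$$|f(\alpha S',\beta S')|\le(\omega S+2S')\max(|f_1|,|f_2|).$$

Condition on the variable with the smaller coefficient. This shows that the sign varies with probability at most

$$8\omega+5W^{-9}.\tag{2}$$

We now express the outputs of layer $\ell+1$ through tests. Fix the query letter and a value coordinate. Both letters have already occurred in $J$, so the maximum logit is fixed.

*One sum.* Consider either sum in (1). Let its summands in $J$ be $x_{\mathtt a},x_{\mathtt b}$, put $V=S\max(|x_{\mathtt a}|,|x_{\mathtt b}|)$, and let $Y$ be its value at $J$. By (F2),

$$|Y-ix_{\mathtt a}-jx_{\mathtt b}|\le2h\varepsilon'V.$$

Thus $|Y|\le2V$, and $Y-c$ is a test of accuracy $W^{-9}$ for every constant $c$.

The root value $F(Y)$ is obtained by adding at most $h$ fixed numbers to $Y$ in turn, so $F$ is nondecreasing. Let $z_r(Y)$ be the result after $r$ additions. Put $K=\max_r|z_r(0)|$ and $\Delta_r=|z_r(Y)-z_r(0)-Y|$. By (F2), $\Delta_{r+1}\le\Delta_r+\varepsilon'(2K+2V+\Delta_{r+1})$. Hence $\Delta_r\le4h\varepsilon'(K+V)$.

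Call the sum *fine* if $\varepsilon'K\le V/W^5$. In that case

$$|F(Y)-F(0)-ix_{\mathtt a}-jx_{\mathtt b}|\le V/W^4.\tag{3}$$

Otherwise call it *coarse*. At an index $r$ attaining $K$, we then have $|z_r(Y)-z_r(0)|\le3W^5\varepsilon'K\le K/2$. Accumulator values in this range are at least $\varepsilon'K/4$ apart. So $z_r(Y)$, and therefore $F(Y)$, takes at most $W^6$ values.

*The quotient.* Let $\mathcal N$ and $Z$ be the numerator and denominator. The output is determined by the signs of $\mathcal N-\theta Z$, where $\theta$ ranges over the fewer than $2^p$ midpoints of consecutive $p$-bit floats.

Suppose that one sum is coarse. Its value is determined by at most $W^6$ tests $Y-c$. Given this value and $\theta$, the sign of $\mathcal N-\theta Z$ is monotone in the other sum's $Y$, so two further tests determine it. In total, $W^7$ tests of accuracy $W^{-9}$ suffice.

Suppose instead that both sums are fine. For either letter, let $x$ be its numerator summand and $w\in[0,1]$ its weight. We claim that

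$$|x-\theta w|\ge2^{-2m-3}\max(|x|,|\theta|w).\tag{4}$$

This is clear for $w=0$. For $w>0$, the number $\theta w$ is not a $p$-bit float. Indeed, if $\theta$ is in the normal range, then the odd part of $\theta w$ exceeds $2^{m+1}$. Otherwise $\theta w$ is not an integer multiple of the smallest subnormal, because $w\le1$. Thus $x$ and $\theta w$ are distinct numbers with at most $2m+3$ significant bits, which gives (4). By (3) and (4), each $\mathcal N-\theta Z$ is a test of accuracy $2^{2m+4}/W^4\le2^{2p}/W^4$.

There are at most $2d$ pairs of a query letter and a coordinate. By (2), the probability that any of the signs varies is at most

$$2dW^7\cdot13W^{-9}+2d\,2^p\big(8\cdot2^{2p}W^{-4}+5W^{-9}\big)\le30/W<1.$$

Some choice of $\alpha,\beta$ therefore makes $J'$ an $(\ell+1)$-flat block. ∎

*Proof of Theorem 3.4(2).* If $\varepsilon'>W^{-10}$, then part 1 with $\rho=1$ gives $N<8W^{33D}$.

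Otherwise, suppose that $N\ge8W^{10D}$. The interval $[1,N]$ contains a block of size at least $N/4$, which is $0$-flat for any prefix. Lemma A.4 gives a $D$-flat block of size at least two. Fill its first two positions with $\mathtt{ab}$ or $\mathtt{ba}$, and end the source there.

At every layer, the two sources differ only by exchanging the states of two sibling leaves. By commutativity and induction on layers, all later states agree on any common continuation. The model thus gives the same answer for two different sources, a contradiction. Since $W<128\,dh2^p$, the stated bound follows. ∎

### A.5 Building Blocks for the Constructions

Each step writes to fresh residual coordinates that are initially zero. Call a float *moderate* if it is zero or has magnitude in $[2^{-2\lambda},2^{2\lambda}]$. All head outputs below are moderate. The exponent range, of order $\lambda^C$, contains every intermediate.

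We use the fact that iterated addition, comparison, multiplication and integer division have polynomial-size, constant-depth majority circuits (Hesse et al., 2002). The circuits we need have size $\lambda^c$ with $c$ independent of $C$. We take $C>\max\{c+1,13\}$.

**Lemma A.5 (Position-wise computation).** *A constant number of MLP layers of width $\lambda^{O(1)}$ can evaluate any of these circuits exactly. They can also evaluate any map from two moderate floats to strings of $O(\lambda)$ bits. The order of summation inside the MLPs is irrelevant.*

*Proof.* For integers $z$ and $\theta$, we have $[z\ge\theta]=\mathrm{ReLU}(z-\theta+1)-\mathrm{ReLU}(z-\theta)$. In a majority gate, every partial sum is an integer of magnitude below $2^m$, so it is exact.

Distinct moderate floats differ by at least $2^{-2\lambda-m}$. For moderate $x$ and $a$, the identity

$$[x\le a]=\mathrm{ReLU}\big(1-2^{2\lambda+m}\,\mathrm{ReLU}(x-a)\big)$$

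therefore also holds with rounding. Differences of these indicators give a one-hot code for $x$. Conjunctions give a one-hot code for a pair, with at most $2^{2p}=\lambda^{O(1)}$ entries. A linear map then reads off the output. Each sum here has a constant number of nonzero terms. ∎

Put $\eta=\lambda^{-10}$.

**Lemma A.6 (Counting matches).** *Assume exact summation or trees of height at most $\lambda^2$. Suppose that each position $j$ holds a bit $a_j$ and strings $\kappa_j,\chi_j$ of at most $\lambda^2$ bits. Let*

$$c_t=\#\{1\le j\le t:\ a_j=1,\ \kappa_j=\chi_t\}.$$

*One NoPE head and position-wise computation produce an integer $\hat c_t$ with $|\hat c_t-c_t|\le\eta c_t$. In particular, counts below $\lambda^{10}$ are exact. Under a fixed schedule or exact summation, $\hat c_t$ is nondecreasing in the set of matches.*

*Proof.* Let $U=2^{p_e}$, so $\mathsf{fl}(e^{-U})=0$. Give position $0$ the zero key. Give each $j\ge1$ the logit $-U(1-a_j+\mathrm{dist}(\kappa_j,\chi_t))$, where $\mathrm{dist}$ is Hamming distance. This is bilinear in the stored bits and their complements, and is evaluated exactly. The weights are $1$ at position $0$ and at the matches, and $0$ elsewhere.

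Use value $1$ at position $0$ and value $0$ elsewhere. The output is $o=\mathsf{fl}(1/Z)$, where $Z$ is the computed sum of $1+c_t$ ones. By (F2), $1/o$ is within $4\lambda^2\varepsilon(1+c_t)$ of $1+c_t$. Let $\hat c_t+1$ be the integer nearest to $1/o$. This at most doubles the error, which proves the bound. Monotonicity follows from (F1). ∎

The lemma lets a position test whether it is the first with a given property. It also lets a position fetch bits from a unique match, using one count per bit.

**From positions to copying.** Suppose that every position knows its index. One attention layer fetches the index $c$ of $\langle\mathrm{Copy}\rangle$. A second fetches the token at index $t-c+1$. After $k$ output tokens this index is $k+1$, so it holds $s_{k+1}$, or $\langle\mathrm{EoI}\rangle$ when $k=L$. The readout returns the fetched token, with $\langle\mathrm{EoI}\rangle$ replaced by $\langle\mathrm{EoS}\rangle$. It therefore remains only to compute positions.

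### A.6 The Halving Construction

The *cut* of a node that splits into two intervals is the first leaf of its right child.

**Lemma A.7 (Location of cuts).** *A $B$-halving tree with $T\le n$ leaves and $B\le\lambda$ has height at most $5\lambda$. If $s=T/2^i\ge6B$, then every node with more than $s+2B$ leaves has its cut within $\lambda^2$ of an integer multiple of $s$.*

*Proof.* As long as its ancestors have more than $4B$ leaves, a node at depth $r$ has size within $B(1+\frac12+\cdots)\le2B$ of $T/2^r$. Thus nodes with more than $4B$ leaves have depth below $\lambda$, and the height is at most $\lambda+4B$.

If $s\ge6B$, then all nodes of depth below $i$ have more than $4B$ leaves. All deeper nodes have at most $s+2B$ leaves. The cut of $[\alpha,\beta)$ is within $B$ of $(\alpha+\beta)/2$. By induction on $r\le i$, the $z$-th endpoint at depth $r$ is within $rB$ of $zT/2^r$. Every cut of a node of depth below $i$ is an endpoint at depth $i$, and $iB\le\lambda^2$. ∎

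*Proof of Theorem 3.5.* The construction has four steps.

**Step 1: markers (four attention layers).** First count all positions, obtaining $\hat t$ with $|\hat t-t|\le\eta t$. Second, for every $k\le\lambda$, flag the first position $\mu_k$ whose estimate is at least $2^k$, and separately flag the positions after it. Third, count the positions after $\mu_k$. Fourth, flag the first position $u_{k,r}$ at which this count is at least $r$, for every $r=a2^f$ with $1\le a\le70$ and $0\le f\le\lambda$. Put $u_{k,0}=\mu_k$.

By Lemma A.6, these markers satisfy

$$|\mu_k-2^k|\le2\eta2^k+1,\qquad|u_{k,r}-\mu_k-r|\le2\eta r+1,\tag{5}$$

and they exist whenever the context extends past these ranges. The computation reads only the $\langle\mathrm{BoS}\rangle$ flag. Thus the integers $\mu_k$ do not depend on the input, and we store them in the weights.

**Step 2: phases (one attention layer).** If $\hat t<2^{11}\lambda^2$, then $\hat t=t$, and we set $G(t)=t$. Otherwise choose $k$ with $2^{k+2}\le\hat t<2^{k+3}$, and put

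$$T=t+1,\qquad x=\mu_k/T,\qquad s_i=T/2^i,\qquad g_i=2^{k-i-3}.$$

Define $I\ge2$ by $g_I=16\lambda^2$. Both $\hat t/T$ and $\mu_k/2^k$ are within $10^{-3}$ of $1$. Hence $x>1/9$ and $31\le s_i/g_i\le65$.

Fix $2\le i\le I$, and write $u_a=u_{k,ag_i}$ for $0\le a\le70$. By (5), $u_a$ is within $g_i/10$ of $\mu_k+ag_i$. In particular,

$$u_0<\dots<u_{70}<3.2\cdot2^k<t.$$

In the tree of query $t$, the lowest common ancestor of $u_0$ and $u_{70}$ has more than $69g_i>s_i+2B$ leaves. By Lemma A.7, its cut $\gamma$ is within $\lambda^2\le g_i/16$ of $z_is_i$ for some integer $z_i$.

To locate $\gamma$, use a head with all logits zero, and let $X=2^{\lambda+3}$. For each $1\le a\le69$, let one value coordinate hold $X$ at $u_0$, $-X$ at $u_a$, $1$ at $u_{70}$, and $0$ elsewhere.

- If $u_a<\gamma$, the two large values cancel in the left child, so the numerator is $1$.
- If $u_a\ge\gamma$, then $-X$ absorbs $1$ in the right child by (F3), so the numerator is $0$.

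Include these $O(\lambda^2)$ coordinates for all $k,i,a$. From those belonging to its own $k$, the query finds the index $a_i\in\{1,\dots,70\}$ with $u_{a_i-1}<\gamma\le u_{a_i}$. Then $|\mu_k+a_ig_i-z_is_i|\le1.2g_i$. Dividing by $s_i$ gives

$$\big|2^ix+a_i2^{k-3}/T-z_i\big|<0.04.$$

Let $\varphi_i$ be $-a_i2^{k-3}/\hat t$, rounded to a multiple of $2^{-10}$. Let $\varphi_1$ be $2^{k+1}/\hat t$, rounded likewise, and put $z_1=0$. The query knows every $\varphi_i$, and

$$|2^ix-\varphi_i-z_i|\le\tfrac1{16}\qquad(1\le i\le I).\tag{6}$$

**Step 3: an approximate position (no attention).** By (6), the integer $d_i=z_{i+1}-2z_i$ is within $3/16$ of $2\varphi_i-\varphi_{i+1}$. All the $d_i$ can therefore be found in parallel by rounding. Iterated addition gives

$$y=\varphi_I+\sum_{i=1}^{I-1}2^{I-1-i}d_i=\varphi_I+z_I.$$

We have $|y-2^Ix|\le1/16$, and so $y\ge2^I/16$. Consequently

$$\left|\frac{2^I\mu_k}{y}-T\right|=\frac{T\,|2^Ix-y|}{y}\le s_I\le1040\lambda^2.$$

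Set $G(t)=\lfloor2^I\mu_k/y\rfloor$. By Lemma A.5, this takes a constant number of MLP layers. With $E=\lambda^3$, we now have $G(0)=0$ and $|G(t)-t|\le E$ at every position.

**Step 4: the exact position (two attention layers).** Let $M(t)=\max_{j\le t}G(j)$, so $|M(t)-t|\le E$. For $t\ge1$, the value $M(t-1)$ is within $2E+1$ of $G(t)$. Each value of $G$ occurs at most $2E+1$ times. Using $4E+3$ parallel counts, position $t$ learns exactly how often each value in this range has occurred. After discounting itself and including $G(0)=0$, it knows $M(t-1)$ and $M(t)$.

Put $\delta_0=0$ and $\delta_t=M(t)-M(t-1)-1$. Use a head with all logits zero and values $\delta_j$. By telescoping, their sum over any interval has magnitude at most $2E$. Their sum over any set of at most $4B$ positions has magnitude at most $8BE<2^m$. Every node of the tree is of one of these two kinds, so no addition is rounded. The numerator is exactly $M(t)-t$.

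The head outputs $\mathsf{fl}((M(t)-t)/Z)$. A second coordinate, holding the $\langle\mathrm{BoS}\rangle$ flag, outputs $\mathsf{fl}(1/Z)$ with the same denominator. Their ratio is within $3\varepsilon E<1/2$ of $M(t)-t$. Lemma A.5 recovers this integer, and subtraction from $M(t)$ gives $t$.

We have used seven attention layers, and copying takes two more. The weights depend on the schedule only through the integers $\mu_k$. If $m'\ge\log n$, sums of ones are exact, so these integers are the same for all schedules. ∎

### A.7 Matching Upper Bounds for Fixed Trees

**Lemma A.8 (Ranking).** *Assume exact summation or a fixed schedule of height at most $\lambda^2$. Suppose that at most $K$ positions, all nonzero, are flagged as active. In $O(1+\log K/\log\lambda)$ NoPE layers, every position $t$ can compute the number of active positions up to $t$.*

*Proof.* *Labels.* We build nested partitions of the active positions into consecutive classes. Level $0$ has one class. At each level, an active position counts the members of its class up to itself, obtaining $\hat c$. It appends the digit $\lfloor\log_{1+1/\lambda}\hat c\rfloor\le2\lambda^2$ to its label. Positions with equal labels form the classes of the next level.

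By Lemma A.6, the digit is nondecreasing along a class, so the new classes are consecutive. Two members with equal digits have ranks within a factor $1+2/\lambda$. Hence a class of size $S$ splits into classes of size at most $1+2S/\lambda$. After $r=O(1+\log K/\log\lambda)$ levels, all classes are singletons and the labels increase lexicographically.

*Predecessors.* Each position finds the label of the last active position strictly before it, one digit at a time. Given a prefix, it counts the active positions with each possible next digit, discounts itself, and keeps the largest digit with a positive count. After $r$ rounds, it can fetch bits from its predecessor, or it knows that there is none.

*Ranks.* Let $\mathrm{rk}_i(t)$ be the rank of an active position in its level-$i$ class, so $\mathrm{rk}_r=1$. Suppose that $\mathrm{rk}_{i+1}$ is known. Call an active position $j$ a *boundary* if its predecessor is in the same level-$i$ class but a different level-$(i+1)$ class. Such a position fetches its predecessor's $\mathrm{rk}_{i+1}$, which is the size of the class just completed.

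Then $\mathrm{rk}_i(t)$ equals $\mathrm{rk}_{i+1}(t)$ plus the sizes held by boundaries $j\le t$ in its level-$i$ class. There are at most $2\lambda^2$ such boundaries. One exact count per binary digit, followed by iterated addition, gives the total. After $r$ rounds we have $\mathrm{rk}_0$. Inactive positions fetch it from their predecessors, or use $0$ if they have none. ∎

*Proof of Theorem 3.6.* For part 1, apply Lemma A.8 with all nonzero positions active.

For part 2, we first read the low bits of $t$. For each $k\ge0$ with $2^{k+1}<\rho$, use a head with zero queries and constant value $3/2$. Let its bias be $0$ at distance $0$, be $\beta=\mathsf{fl}(\ln(5/\varepsilon))$ at distances $2^k$ and $2^{k+1}$, and be $+\infty$ elsewhere. This bias has reach $\rho$.

Each of the two distant keys, when present, has weight between $0.19\varepsilon$ and $0.21\varepsilon$. The denominator is therefore $1$ in any order. Each distant numerator summand lies between $0.28\varepsilon$ and $0.32\varepsilon$. Thus the output is $3/2+\varepsilon$ if both are present and are added to each other first, and $3/2$ otherwise.

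In the complete tree, the first case occurs exactly when $t\ge2^{k+1}$ and bit $k$ of $t$ is $0$. So bit $k$ is $1$ exactly when the output is $3/2$ and $t\ge2^k$. A head with a window of length $2^k$ decides the latter condition by looking for $\langle\mathrm{BoS}\rangle$.

Each position now knows $t\bmod P$ for a power of two $P\ge\rho/2$. Make the positive multiples of $P$ active. Lemma A.8 gives $\lfloor t/P\rfloor$, and hence $t$, at depth $O(1+\log(N/\rho)/\log\lambda)$. ∎

**Remark A.9 (Unordered trees).** Consider the fixed tree that recursively separates even and odd indices, so that its nodes are residue classes modulo powers of two. After detecting $\langle\mathrm{Copy}\rangle$, attend uniformly with value $1$ on source letters and $-1$ on the $k$ output letters. For $k\in\{L-1,L\}$, every partial sum is an integer of magnitude at most $2$, so the numerator is exactly $L-k$. For smaller $k$, it is at least $1$ by (F1). A $\lambda$-small NoPE model of constant depth therefore stops correctly on every $\sigma^L$, and Lemma A.6 identifies the letter $\sigma$ to emit. Hence Theorem 3.3 fails without the order hypothesis.
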